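\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}

\begin{document}

\title{A direct product theorem for the Le Cam deficiency and the cost of Gaussian approximation for small densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two statistical experiments are often compared by splitting them into independent components and transforming each component separately. We prove that this is always nearly optimal if the components have separately varying parameters. Whenever the Le Cam deficiency is $\delta,$ some coordinatewise Markov kernel has error at most a universal constant times $\delta\sqrt{\log(1/\delta)/\log\log(1/\delta)},$ and this order cannot be improved. No regularity conditions are needed and the number of components is arbitrary. We also show that squared deficiencies are superadditive up to a constant and obtain a necessary and sufficient condition for asymptotic equivalence of such experiments. As an application, we find the exact order of both deficiencies between Poisson intensity estimation and Gaussian white noise for H\"older densities that may vanish, in any dimension and for unequal sample sizes.
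\end{abstract}

\paragraph{AMS 2020 Subject Classification:} Primary 62B15; secondary 62C20, 62G07, 62G20.

\paragraph{Keywords:} Asymptotic equivalence; Le Cam deficiency; product experiments; Poisson intensity estimation; small densities.

\section{Introduction}

Suppose that we observe independent random variables $X_1,\ldots,X_m,$ where the law of $X_j$ depends on its own parameter $\theta_j.$ Sequence models and fixed design regression have this form. So do Poisson intensity estimation and the Gaussian white noise model, once the domain is cut into cells on which the unknown function varies separately. The Le Cam deficiency $\delta$ of one such experiment with respect to another is the smallest worst-case total variation error with which a Markov kernel turns data from the first into data from the second. Proofs of asymptotic equivalence commonly treat the cells one at a time, see Nussbaum \cite{nussbaum} and Grama and Nussbaum \cite{grama}. A general kernel, however, may use all observations to produce each coordinate, and its output need not have independent coordinates. This makes lower bounds difficult.

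Ray and Schmidt-Hieber \cite{RS} overcame this difficulty for Poisson intensity estimation and Gaussian white noise, where they obtained matching bounds for densities that are not too small. They explain their rate by the heuristic that the squared deficiencies of independent cells add up (\cite{RS}, Section 5). This raises two general questions. How is the deficiency of a product determined by its factors? Can a kernel gain anything by treating the factors jointly?

This article answers both questions for arbitrary factors. Let $\delta_\otimes$ be the smallest error achievable by a kernel that acts on each coordinate separately. We show that, for small $\delta,$
\begin{align}
\delta\leq\delta_\otimes\leq C\delta\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}
\label{eq.intro}
\end{align}
with a universal constant $C,$ and we determine $\delta_\otimes$ up to constants in terms of the individual factors. The right-hand side of \eqref{eq.intro} is attained, up to a constant, by products of experiments with two parameter values and three outcomes. Joint kernels can therefore be better by an unbounded factor, but only by this slowly growing one. We further show that $\delta^2$ is always at least of order $1\wedge\sum_j\delta_j^2,$ where $\delta_j$ is the deficiency of the $j$-th factor. Thus one half of the heuristic holds without assumptions. A qualitative version of \eqref{eq.intro} extends to ellipsoids, $\ell_p$-balls and sets of sparse vectors.

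Earlier lower bounds for nonparametric deficiencies rest on decision problems designed for the models at hand \cite{efromovich,brownzhang,RS}. For two fixed product measures, Kakutani \cite{kakutani} gave the qualitative answer, Kontorovich \cite{kontorovich} proved an $\ell_2$ lower bound for the total variation distance, and Avital et al.\ \cite{avital} recently characterized this distance up to constants; see also Smirnov \cite{smirnov}. These results apply to the output of a coordinatewise kernel, but not to that of a joint kernel. The closest result that does cover joint kernels is the multiplicativity of the fidelity of recovery, proved in quantum information theory by Berta and Tomamichel \cite{berta}. Its classical version concerns the Hellinger affinity, and we use it below. By itself it only gives $\delta_\otimes\leq C\sqrt\delta,$ which loses half of the exponent in a rate of convergence.

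Our application concerns low count Poisson data, a principal motivation in \cite{RS}. For densities on $[0,1]$ that are bounded away from zero and have smoothness $\beta>1/2,$ a sample of size $n$ is asymptotically equivalent to the white noise model
\begin{align}
dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}dW(x),
\label{eq.GWN}
\end{align}
see \cite{nussbaum,BCLZ}. If the densities may vanish, the Le Cam distance is at least $0.007+o(1)$ \cite{RSsmall}. Nevertheless, pointwise estimation rates and consistent testing of simple hypotheses are essentially the same in the two models, and one might hope that a moderately larger sample restores the approximation. We show that it does not. For $\beta$-smooth densities on $[0,1]^d$ without a lower bound, white noise with sample size $N$ can asymptotically reproduce $n$ i.i.d.\ observations if and only if
\begin{align}
N\gg n^{1+d/\beta}.
\label{eq.thr1}
\end{align}
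Conversely, $N$ i.i.d.\ observations can asymptotically reproduce \eqref{eq.GWN} if and only if
\begin{align}
N\gg n^{1+d/\beta}(\log n)^{-1-2d/\beta}.
\label{eq.thr2}
\end{align}
The general theory reduces each lower bound to a short computation in a single cell.

The main tool is a multi-affine polynomial that is bounded and coordinatewise increasing on a Euclidean ball, with constants independent of the dimension. It combines decision problems for the factors into one decision problem for the product. That a monotone combination is best solved coordinate by coordinate was observed for binary tests in Proposition 6 of \cite{RS}. Our polynomial is built from the complex products used by McLeish \cite{mcleish} for martingale limit theorems. The proof of \eqref{eq.thr2} also draws on moment matching and on unbiased estimation of smooth approximations, which come from the estimation of nonsmooth functionals \cite{LNS,cailow,HJWW}.

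{\it Notation:} We write $a\lesssim b$ if $a\leq Cb,$ and $a\asymp b$ if also $b\lesssim a.$ The constants $c,C>0$ may change from line to line. They are universal in the results on general products, and may depend on $\beta,d,R$ in the results on densities. For sequences, $a\ll b$ stands for $a/b\to0.$ The Euclidean norm is $|\cdot|$ and $Pg:=\int g\,dP.$ We use the normalizations $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=1-\int\sqrt{dP\,dQ},$ so that $H^2(P,Q)\leq\|P-Q\|_{\TV}\leq\sqrt2H(P,Q).$

\section{Main results}

All experiments are assumed to be dominated and to have Polish sample spaces. The parameter sets are arbitrary.

{\it Deficiencies:} For experiments $\mE=(P_\theta:\theta\in\Theta)$ and $\mF=(Q_\theta:\theta\in\Theta),$ the Le Cam deficiency \cite{torgersen} and its Hellinger analogue are
\begin{align*}
\delta(\mE,\mF):=\inf_M\sup_{\theta\in\Theta}\|MP_\theta-Q_\theta\|_{\TV},\qquad
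\eta(\mE,\mF):=\inf_M\sup_{\theta\in\Theta}H(MP_\theta,Q_\theta),
\end{align*}
where $M$ ranges over the Markov kernels between the sample spaces.

{\it Product experiments:} For $j=1,\ldots,m,$ let $\mE_j=(P_{j,\theta}:\theta\in\Theta_j)$ and $\mF_j=(Q_{j,\theta}:\theta\in\Theta_j).$ From now on, $\mE$ and $\mF$ have parameter space $\Theta=\prod_j\Theta_j$ and laws $P_\theta=\bigotimes_jP_{j,\theta_j}$ and $Q_\theta=\bigotimes_jQ_{j,\theta_j}.$ We write $\delta,\eta$ for the deficiencies of $(\mE,\mF)$ and $\delta_j,\eta_j$ for those of $(\mE_j,\mF_j).$ Restricting the infimum in $\delta$ to kernels $M_1\otimes\cdots\otimes M_m$ defines $\delta_\otimes.$

{\it Games:} A game for the $j$-th factor is a finite list $G=(\pi_i,\theta^i,g_i)_i.$ Here $(\pi_i)$ is a probability vector, the $\theta^i\in\Theta_j$ need not be distinct, and the payoffs $g_i$ are bounded measurable functions on the sample space of $\mF_j.$ Set
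\begin{align*}
\val(G):=\sup_M\sum_i\pi_i(MP_{j,\theta^i})g_i,\qquad
\gap(G):=\sum_i\pi_iQ_{j,\theta^i}g_i-\val(G),
\end{align*}
and $v(G):=\sum_i\pi_iQ_{j,\theta^i}g_i^2.$ The gap is the amount by which genuine data from $\mF_j$ outperform every imitation based on $\mE_j.$ Define
\begin{align}
\Gamma:=\sup\Big\{\sum_{j=1}^m\gap(G_j)\ :\ \text{all payoffs lie in }[-1,1],\ \ \sum_{j=1}^mv(G_j)\leq1\Big\},
\label{eq.Gamma}
\end{align}
where $G_j$ is a game for the $j$-th factor. This quantity involves no kernel or decision problem on the product space.

For $0<x\leq1,$ let $\ell(x)\geq1$ solve $\ell^\ell=1/x.$ Then $\ell(x)\sim\log(1/x)/\log\log(1/x)$ as $x\to0.$ The function $x\sqrt{\ell(x)}$ is increasing, and we give it the value zero at $x=0.$

\begin{thm}[Direct product theorem]
\label{thm.main}
There are universal constants $c,C>0$ such that for every $m$ and all experiments $\mE_j,\mF_j,$
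\begin{align*}
c(1\wedge\Gamma)\leq\delta_\otimes\leq6\Gamma\qquad\text{and}\qquad\delta\leq\delta_\otimes\leq C\delta\sqrt{\ell(\delta)}.
\end{align*}
\end{thm}

In particular, \eqref{eq.Gamma} determines the deficiency of any product up to the factor $\sqrt\ell.$ The next result shows that this factor is not an artifact of the proof.

\begin{thm}[Sharpness]
\label{thm.sharp}
For all sufficiently small $\gamma>0,$ there are product experiments with identical factors, each with two parameter values and three outcomes, such that $\delta_\otimes\gtrsim\gamma$ and $0<\delta\lesssim\gamma/\sqrt{\ell(\gamma)}.$ For these experiments, $\delta_\otimes\asymp\delta\sqrt{\ell(\delta)}.$
\end{thm}

In many problems the following bounds, which contain no logarithm, already give the exact order.

\begin{thm}[Addition of deficiencies]
\label{thm.add}
For every $m$ and all experiments $\mE_j,\mF_j,$ the following hold.
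\begin{itemize}
\item[(i)] $1-\eta^2=\prod_j(1-\eta_j^2)$ and
$1-\exp(-\sum_j\eta_j^2)\leq\delta\leq\delta_\otimes\leq(2\sum_j\eta_j^2)^{1/2}.$
\item[(ii)] $c(1\wedge\sum_j\delta_j^2)^{1/2}\leq\delta\leq\delta_\otimes\leq\sum_j\delta_j$ for a universal constant $c>0.$
\end{itemize}
\end{thm}

The identity in $(i)$ is a worst-case version of the classical special case of \cite{berta}. It implies that, along any sequence of products, $\delta\to0$ if and only if $\sum_j\eta_j^2\to0.$ Applied in both directions, this characterizes asymptotic equivalence. Combining the two parts gives
\begin{align*}
\delta^2\asymp1\wedge\sum_j\delta_j^2\quad\text{if }\eta_j\lesssim\delta_j\text{ for all }j,\qquad
\delta\asymp1\wedge\sum_j\delta_j\quad\text{if }\delta_j\lesssim\eta_j^2\text{ for all }j.
\end{align*}
The first relation is the heuristic of \cite{RS}. The lower bound in that article follows from $(ii)$ and the single-cell expansion in its Proposition 5.

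We next allow the parameters to be linked by a constraint. Let $c_j:\Theta_j\to[0,\infty)$ be functions that each vanish at some point, and put $\Theta(s):=\{\theta:\sum_jc_j(\theta_j)\leq s\}.$ Ellipsoids, $\ell_p$-balls and sets of sparse vectors are examples. Denote the deficiencies over $\Theta(s)$ by $\delta(s)$ and $\delta_\otimes(s),$ and let
\begin{align*}
S(s):=\inf_{M_1,\ldots,M_m}\ \sup_{\theta\in\Theta(s)}\ \sum_jH^2(M_jP_{j,\theta_j},Q_{j,\theta_j}).
\end{align*}

\begin{thm}[Additive constraints]
\label{thm.constr}
For every $s>0,$
\begin{align*}
\delta(s)\leq\delta_\otimes(s)\leq\sqrt{2S(s)}\qquad\text{and}\qquad\delta(2s)\geq\tfrac18(1\wedge S(s))^2.
\end{align*}
\end{thm}

Hence $\delta(s)\to0$ for every radius $s$ if and only if $S(s)\to0$ for every $s.$ Whenever two sequence models are asymptotically equivalent on all such balls, coordinatewise kernels realize the equivalence.

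{\it Small densities:} For a density $f$ on $[0,1]^d,$ let $\mE_n^D,$ $\mE_n^P$ and $\mE_n^G$ be the experiments of observing $n$ i.i.d.\ draws from $f,$ a Poisson process with intensity $nf,$ and \eqref{eq.GWN} with $W$ a Brownian sheet, respectively. In the last two, $n$ may be real. Write $\lfloor\beta\rfloor$ for the largest integer below $\beta.$ Let $\|f\|_{\mC^\beta}$ be the maximum of the sup-norms of the derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of those of order $\lfloor\beta\rfloor.$ The parameter space is
\begin{align*}
\mH^\beta(R):=\big\{\text{densities }f:\ \|f\|_{\mC^\beta}\leq R,\ \ |D^\alpha f|\leq Rf^{1-|\alpha|/\beta}\text{ for }1\leq|\alpha|<\beta\big\},
\end{align*}
where $|\alpha|$ is the order of the multi-index $\alpha.$ For $\beta\leq1$ this is the entire H\"older ball. For $d=1$ it is, up to the value of $R,$ the class of \cite{RS,RSsmall}. No lower bound on $f$ is imposed.

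\begin{thm}[The Le Cam deficiencies for densities that may vanish]
\label{thm.small}
Let $\beta>0,$ $d\geq1$ and $R\geq R_0(\beta,d).$ There is an $N_0$ such that over $\mH^\beta(R),$ for all $N\geq N_0$ and $n\geq1,$
\begin{align}
\delta(\mE_N^G,\mE_n^P)&\asymp1\wedge nN^{-\frac\beta{\beta+d}},\label{eq.GP}\\
\delta(\mE_N^P,\mE_n^G)^2&\asymp1\wedge nN^{-\frac\beta{\beta+d}}(\log N)^{-\frac{\beta+2d}{\beta+d}}.\label{eq.PG}
\end{align}
As $N\to\infty,$ each deficiency tends to one if the expression following the minimum sign diverges.
\end{thm}

Discarding observations shows that $\delta(\mE_{2n}^P,\mE_n^D)$ and $\delta(\mE_n^D,\mE_{n/2}^P)$ tend to zero. By the triangle inequality, Theorem \ref{thm.small} therefore gives the thresholds \eqref{eq.thr1} and \eqref{eq.thr2} for density estimation as $n,N\to\infty.$ It also shows that both deficiencies between $\mE_n^D$ and $\mE_n^G$ tend to one.

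Under \eqref{eq.thr1}, $\sqrt f$ can be estimated with squared $L^2$-error $o(1/n),$ so that one may simply sample from the estimate. No transformation of white noise succeeds at a smaller sample size. In the opposite direction, one can save exactly a power of $\log n.$ Notice that \eqref{eq.GP} is a rate for the deficiency and \eqref{eq.PG} is a rate for its square. Both extremes of Theorem \ref{thm.add}$(ii)$ thus occur for the same pair of models.

Section \ref{sec.ub} constructs the kernels for Theorems \ref{thm.main} and \ref{thm.sharp}, and Section \ref{sec.heur} explains the rates informally. The lower bounds for general products, which complete the proofs of Theorems \ref{thm.main}--\ref{thm.constr}, are in Section \ref{sec.lb}. Theorem \ref{thm.small} is proved in Section \ref{sec.small}. The appendix contains an estimator of $\sqrt f,$ technical lemmas and a minimax representation of deficiencies.

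\section{Upper bounds for product experiments}
\label{sec.ub}

\subsection{Coordinatewise kernels}

We prove that $\delta_\otimes\leq6\Gamma.$ It suffices to show $\delta_\otimes\leq6t$ whenever $\Gamma<t\leq1/4.$ Put
\begin{align*}
D_t(P,Q):=\sup_{|g|\leq1}\big(Qg-tQg^2-Pg\big).
\end{align*}
Consider games with payoffs in $[-1,1]$ and let $V=\sum_jv(G_j).$ Dividing the payoffs by $1\vee\sqrt V$ shows that $\sum_j\gap(G_j)-tV\leq t(1\vee\sqrt V)-tV\leq t.$ By Lemma \ref{lem.minimax}, there are kernels $M_j$ with
\begin{align}
\sum_jD_t(M_jP_{j,\theta_j},Q_{j,\theta_j})\leq2t\quad\text{for all }\theta\in\Theta.
\label{eq.Dt}
\end{align}

Fix $\theta$ and abbreviate $R_j=M_jP_{j,\theta_j}$ and $Q_j=Q_{j,\theta_j}.$ Let $1+\xi_j$ be the ratio of their densities, with $\xi_j=\infty$ where the density of $Q_j$ vanishes, and let $A_j=\{|\xi_j|\leq2t\}.$ In \eqref{eq.Dt}, choose $g=-\xi_j/(2t)$ on $A_j$ and $g=-\operatorname{sign}\xi_j$ elsewhere. This gives
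\begin{align*}
\sum_jQ_j(\xi_j^2\mathbf1_{A_j})\leq8t^2,\qquad\sum_j|R_j-Q_j|(A_j^c)\leq4t.
\end{align*}
Since $t\leq1/4,$ the function $1+\xi_j\mathbf1_{A_j}-Q_j(\xi_j\mathbf1_{A_j})$ is the $Q_j$-density of a probability measure $R_j'.$ As $Q_j(\xi_j\mathbf1_{A_j})=(Q_j-R_j)(A_j^c),$ we have $\|R_j-R_j'\|_{\TV}\leq|R_j-Q_j|(A_j^c).$ Moreover, $\chi^2(R_j',Q_j)\leq Q_j(\xi_j^2\mathbf1_{A_j}).$ Hence
\begin{align*}
\Big\|\bigotimes_jR_j-\bigotimes_jQ_j\Big\|_{\TV}\leq4t+\tfrac12\big(e^{8t^2}-1\big)^{1/2}\leq6t.
\end{align*}

\subsection{A joint kernel that beats all coordinatewise kernels}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Let $\Theta_j=\{-1,1\}$ and let $m$ be large, depending on $\gamma.$ In $\mE_j$ we observe $\theta_j$ with probability $1/m$ and zero otherwise. In $\mF_j$ we observe $\theta_j$ with probability $(1+\gamma)/m,$ a fair random sign with probability $1/m,$ and zero otherwise. The game with uniform prior and payoff $y\mapsto\theta_jy/2$ has gap $\gamma/(2m)$ and $v=(2+\gamma)/(4m).$ Thus $\Gamma\geq\gamma/2,$ and Theorem \ref{thm.main} gives $\delta_\otimes\gtrsim\gamma$ and $\delta>0.$

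Let $A$ and $B$ be the numbers of coordinates of the first and second kind in $\mF.$ Given $A,$ let $J\sim\Bin(A,\gamma/(1+\gamma)),$ and couple $J$ and $B$ as nondecreasing functions of a single uniform variable. Then $A-J\sim\Bin(m,1/m)$ and $\E J=\gamma.$ Let $k$ be the largest integer with $3\,k!\leq\gamma^{-1/2},$ so that $k\asymp\ell(\gamma).$ For fixed $a,$ the law of $B$ given $A=a$ converges to $\Poi(1)$ as $m\to\infty.$ For large $m$ and all $a\leq\gamma^{-1/2},$ we therefore have
\begin{align*}
\P(J\geq1\,|\,A=a)\leq\gamma^{1/2}\leq\frac1{3\,k!}\leq\P(B\geq k\,|\,A=a).
\end{align*}
On $\{A\leq\gamma^{-1/2}\},$ the event $J\geq1$ thus implies $B\geq k.$

The kernel is as follows. If the observation from $\mE$ has $a'$ nonzero entries, keep them and draw $B'$ from the law of $B+J$ given $A-J=a'.$ Then put independent fair signs on $B'$ of the other coordinates, chosen uniformly.

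Under any $\theta,$ the vector $(\theta_jy_j)_j$ is exchangeable, both when $y$ is this output and when $y$ is drawn from $Q_\theta.$ It is therefore enough to compare the joint laws of the number of nonzero entries and the number of negative entries. These are $(A+B,\Bin(B+J,\tfrac12))$ and $(A+B,\Bin(B,\tfrac12))$ respectively. Since $\|\Bin(b+1,\tfrac12)-\Bin(b,\tfrac12)\|_{\TV}\lesssim(b+1)^{-1/2},$
\begin{align*}
\delta\lesssim\E\frac J{\sqrt{B+1}}\leq\frac{\E J}{\sqrt k}+\E\big[J;A>\gamma^{-1/2}\big]\leq\frac\gamma{\sqrt k}+\gamma^{3/2}\E A^2\lesssim\frac\gamma{\sqrt{\ell(\gamma)}}.
\end{align*}
By monotonicity of $x\sqrt{\ell(x)},$ this implies $\delta\sqrt{\ell(\delta)}\lesssim\gamma\lesssim\delta_\otimes.$ The reverse bound is in Theorem \ref{thm.main}.
\end{proof}

\section{Heuristics for the rates}
\label{sec.heur}

Nothing in this section is used in the proofs. In the example above, the kernel is short of one correct sign with probability about $\gamma.$ If it guesses that sign in the presence of $k$ other random signs, the guess is detected with advantage about $k^{-1/2}.$ A coordinatewise kernel has no control over $k,$ which is typically of order one. A joint kernel can arrange that the shortage occurs only when $k$ is unusually large. The largest value available with probability $\gamma$ satisfies $1/k!\approx\gamma,$ that is, $k\approx\ell(\gamma).$

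For general games, the role of $k$ is played by the sum of the squared payoffs. The constraints in \eqref{eq.Gamma} force this sum to have Poisson tails. It is thus at most of order $\ell(\delta)$ outside an event of probability $\delta,$ which suggests that no example can be worse.

For small densities, consider cells of side $h$ on which $f$ is of order $h^\beta.$ If $Nh^{\beta+d}\asymp1,$ white noise cannot tell whether $f$ vanishes on such a cell. It must nevertheless generate a point with probability of order $n/N$ if $f$ does not vanish, and no point if it does. These errors are rare events and add linearly over the $h^{-d}$ cells, which gives \eqref{eq.GP}. In the other direction, only the bias of an estimator of $\sqrt f$ matters, since its fluctuations are hidden by the added Gaussian noise. The least favourable cells contain about $\log N$ points. Polynomials of degree about $\log N$ can then be estimated without bias, which leaves a bias of order $h^{\beta/2}/\log N.$ These errors add in squares and give \eqref{eq.PG}.

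\section{Lower bounds for product experiments}
\label{sec.lb}

Let games $G_j=(\pi_{j,i},\theta_j^i,g_{j,i})_i$ and a kernel $M$ on the product space be given. Draw independent indices $I_j\sim\pi_j$ and set $\theta=(\theta_j^{I_j})_j.$ Given the indices, draw $X\sim P_\theta$ and $Y\sim Q_\theta,$ and generate $Y'$ from $X$ using $M.$ The genuine and the imitated payoffs are
\begin{align*}
Z_j:=g_{j,I_j}(Y_j),\qquad Z_j':=g_{j,I_j}(Y_j').
\end{align*}
The $Z_j$ are independent. If $M$ has worst-case total variation error at most $\varepsilon,$ then the laws of the vectors $Z$ and $Z'$ are within $\varepsilon$ in total variation.

Let $\mG=\sigma(X,Y').$ Given $\mG,$ the indices are independent, with the posterior laws $\pi_j(\cdot\,|X_j).$ The $Z_j'$ are therefore conditionally independent given $\mG,$ and
\begin{align}
\mu_j:=\E[Z_j'\,|\,\mG]\leq r_j:=\sup_y\sum_i\pi_j(i|X_j)g_{j,i}(y).
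\label{eq.mur}
\end{align}
Each $r_j$ is a continuous function of the $j$-th posterior, so the $r_j$ are independent. Choosing a nearly optimal $y$ from a suitable finite set shows that $\E r_j=\val(G_j).$

\subsection{The Hellinger deficiency}

Suppose that all payoffs are positive and bounded away from zero. Put $a_j=\val(G_j)$ and $b_j=\E[1/(4Z_j)].$ By \eqref{eq.mur}, $\E\prod_jZ_j'=\E\prod_j\mu_j\leq\prod_ja_j.$ The Cauchy--Schwarz inequality gives
\begin{align}
1-\E H^2(MP_\theta,Q_\theta)\leq\Big(\E\prod_jZ_j'\Big)^{1/2}\Big(\E\prod_jZ_j^{-1}\Big)^{1/2}\leq\prod_j2\sqrt{a_jb_j}\leq\prod_j(a_j+b_j).
\label{eq.CS}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.add}(i)]
By Lemma \ref{lem.minimax} for a single factor, the infimum of $a_j+b_j$ over all such games is $1-\eta_j^2.$ Hence \eqref{eq.CS} gives $1-\eta^2\leq\prod_j(1-\eta_j^2).$ Coordinatewise kernels come arbitrarily close to equality, since the affinity of product measures factorizes. The bounds on $\delta$ and $\delta_\otimes$ follow from $H^2\leq\|\cdot\|_{\TV}\leq\sqrt2H.$
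\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.constr}]
The upper bound follows from subadditivity of $H^2.$ For the lower bound, rescale so that $s=1$ and let $0<S'<1\wedge S(1).$ Lemma \ref{lem.minimax} with $\Theta'=\Theta(1)$ provides games with $\sum_j(1-a_j-b_j)\geq S'$ for which $c_j(\theta_j)\leq1$ and $\sum_j\E c_j(\theta_j)\leq1.$

Let $p=S'/2.$ In each game, multiply the weights by $p$ and add an entry with weight $1-p,$ a parameter at which $c_j$ vanishes, and the constant payoff $1/2.$ This multiplies $1-a_j-b_j$ by $p.$ By \eqref{eq.CS}, every kernel satisfies $\E H^2(MP_\theta,Q_\theta)\geq1-e^{-pS'}\geq pS'/2$ under the new prior.

If $w=\sum_jc_j(\theta_j)>2,$ then $\sum_{j\neq k}c_j(\theta_j)c_k(\theta_k)\geq w^2-w>2.$ This double sum has expectation at most $p^2,$ so $\P(\theta\notin\Theta(2))\leq p^2/2.$ Hence $\delta(2)\geq pS'/2-p^2/2=S'^2/8.$
\end{proof}

\subsection{A monotone multi-affine payoff}

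A function on $\R^m$ is multi-affine if it is affine in each coordinate. Its expectation at a vector with independent coordinates equals its value at the vector of means. To exploit \eqref{eq.mur} we need such a function to be increasing, and to compare expectations in total variation we need it to be bounded.

\begin{lem}
\label{lem.T}
There are universal constants $c_0\in(0,1]$ and $c,C>0$ such that the multi-affine polynomial
\begin{align*}
T(z):=\int_0^1(1-t)^2\operatorname{Im}\prod_{j=1}^m(1+itz_j)\,\frac{dt}t,\qquad z\in\R^m,
\end{align*}
satisfies $T(0)=0,$ $|T(z)|\leq Ce^{|z|^2/2}$ for all $z,$ and
\begin{align*}
\partial_jT(z)\geq\frac c{1+(\sum_{k\neq j}z_k)^2}\quad\text{whenever }|z|\leq c_0.
\end{align*}
\end{lem}

\begin{proof}
We have
\begin{align*}
w(s):=\int_0^1(1-t)^2\cos(ts)\,dt=\frac{2(s-\sin s)}{s^3}\asymp\frac1{1+s^2}.
\end{align*}
The function $b(u)=(1+iu)e^{-iu}$ has derivative $ue^{-iu},$ so $|b(u)-1|\leq u^2/2.$ With $s=\sum_jz_j$ and $B(t)=\prod_jb(tz_j)-1,$ we can write $\prod_j(1+itz_j)=e^{its}(1+B(t)).$ For $0\leq t\leq1,$ we have $|B(t)|\leq e^{t^2|z|^2/2}-1\leq t^2e^{|z|^2/2}.$ Thus $|T(z)-\int_0^sw|\leq e^{|z|^2/2},$ which proves the growth bound.

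Now let $|z|\leq1.$ The product rule shows that $B(0)=B'(0)=0$ and $|B|+|B'|+|B''|\lesssim|z|^2$ on $[0,1].$ The function $(1-t)^2B(t)$ and its derivative vanish at both endpoints. Using the trivial bound for $|s|\leq1$ and two integrations by parts for $|s|>1,$ we get
\begin{align*}
\Big|\operatorname{Re}\int_0^1(1-t)^2\prod_k(1+itz_k)\,dt-w(s)\Big|\lesssim\frac{|z|^2}{1+s^2}.
\end{align*}
If the $j$-th coordinate is omitted from the product, the real part on the left is $\partial_jT(z).$ The claim follows for $c_0$ small enough.
\end{proof}

Integrating along line segments, we obtain
\begin{align}
T(z)&\leq T(z')&&\text{if }z_j\leq z_j'\text{ for all }j\text{ and }|z|,|z'|\leq c_0,\label{eq.mono}\\
T(-z)&\leq-c\sum_jz_j&&\text{if }z_j\geq0\text{ for all }j\text{ and }\sum_jz_j\leq c_0.\label{eq.slope}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.add}(ii)]
The upper bound is subadditivity of the total variation distance. For the lower bound, Lemma \ref{lem.minimax} gives games with payoffs in $[0,1]$ and gaps $\gamma_j\geq\delta_j/2.$ Subtract $\E Z_j$ from the payoffs of the $j$-th game, which leaves its gap unchanged. Then multiply them by $w_j\geq0,$ where $|w|\leq c_0$ and $\sum_jw_j\gamma_j=c_0(1\wedge\sum_j\gamma_j^2)^{1/2}.$

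The vectors $Z,Z',\mu,r$ now always lie in the ball of radius $c_0,$ on which $T$ is bounded by a universal constant. We have $\E T(Z)=T(0)=0.$ For every kernel, \eqref{eq.mur}, \eqref{eq.mono} and \eqref{eq.slope} give
\begin{align*}
\E T(Z')=\E T(\mu)\leq\E T(r)=T(\E r)\leq-c\sum_jw_j\gamma_j.
\end{align*}
The total variation distance between the laws of $Z$ and $Z'$ is thus at least a constant multiple of $\sum_jw_j\gamma_j.$
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm.main}}

We may assume that $\Gamma>0.$ Take nearly optimal games in \eqref{eq.Gamma} and replace the payoffs by zero in those with a negative gap. Center the payoffs and multiply them by a suitable common factor of at most $1/2.$ This yields games with payoffs in $[-1,1]$ such that
\begin{align*}
\E Z_j=0,\qquad\sum_j\E Z_j^2\leq1,\qquad\E r_j=-\gamma_j\leq0,\qquad\gamma:=\sum_j\gamma_j=\tfrac13(1\wedge\Gamma).
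\end{align*}
Let $M$ have error at most $\varepsilon\in(0,1/2].$ It suffices to show that $\gamma\lesssim\varepsilon$ if $M$ is coordinatewise, and that $\gamma\lesssim\varepsilon\sqrt{\ell(\varepsilon)}$ in general. Indeed, we may then let $\varepsilon$ decrease to $\delta_\otimes$ or $\delta$ and use $\delta_\otimes\leq6(1\wedge\Gamma).$ The assertions are trivial if the deficiency in question is at least $1/2.$

{\it Coordinatewise kernels:} Here the $Z_j'$ are independent and $\E Z_j'\leq-\gamma_j.$ For $z\in[-1,1]^m,$ let $\Sigma(z)$ be the first partial sum of $z$ outside $[-2,2],$ or the full sum if there is none. Then $|\Sigma|\leq3$ and $\E\Sigma(Z)=0.$ By Kolmogorov's inequality, the partial sums of $Z$ stay in $[-2,2]$ with probability at least $3/4.$ Those of $Z'$ do so with probability at least $1/4.$ Whether $Z_j'$ is included in $\Sigma(Z')$ depends only on the earlier coordinates. Hence $\E\Sigma(Z')\leq-\gamma/4,$ and so $\gamma\leq24\varepsilon.$

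{\it General kernels:} We first bound the second moments of the $r_j,$ then restrict to an event on which Lemma \ref{lem.T} applies, and finally compare expectations.

{\it (I):} By Theorem \ref{thm.add}$(i),$ $\sum_j\eta_j^2\leq\log2.$ Choose kernels $M_j$ whose worst-case squared Hellinger errors $e_j$ satisfy $\sum_je_j\leq1.$ Let $Z_j''$ be the payoff obtained with $M_j,$ and put $v_j=\E Z_j^2.$ For densities $p,q,$ we have $p\leq2q+2(\sqrt p-\sqrt q)^2$ and $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q).$ With the Cauchy--Schwarz inequality, these give
\begin{align*}
\E Z_j''^2\leq2v_j+4e_j,\qquad|\E Z_j''|\leq\big(2e_j(6v_j+8e_j)\big)^{1/2}\lesssim v_j+e_j.
\end{align*}
The variable $\nu_j=\E[Z_j''|X_j]$ satisfies $0\leq r_j-\nu_j\leq2.$ Since $\E r_j\leq0,$
\begin{align*}
\E r_j^2\leq2\E\nu_j^2+4\E(r_j-\nu_j)\lesssim v_j+e_j.
\end{align*}
Thus $\E|r|^2\leq b$ for a universal constant $b\geq1.$

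{\it (II):} Let $K=e^{b+1}\ell(\varepsilon)>4,$ and let $S$ be either $|Z|^2$ or $|r|^2.$ Then $S$ is a sum of independent $[0,1]$-valued variables with $\E S\leq b,$ so $\E K^S\leq e^{bK}.$ Consequently,
\begin{align}
\E\big[e^{S/K};S>K\big]\leq e\,\E K^{S-K}\leq e(e^b/K)^K\leq\varepsilon.
\label{eq.tail}
\end{align}
In particular, $\P(|Z'|^2>K)\leq2\varepsilon.$

Put $V=\E[|Z'|^2|\mG]\geq|\mu|^2.$ The conditional variance of $|Z'|^2$ is at most $V.$ On $\{V>2K\},$ Chebyshev's inequality therefore gives $\P(|Z'|^2>K|\mG)\geq1-4/V\geq1/2.$ Hence $\P(V>2K)\leq4\varepsilon,$ and the $\mG$-measurable event
\begin{align*}
A:=\{V\leq2K,\ |r|^2\leq K\}
\end{align*}
satisfies $\P(A^c)\leq5\varepsilon.$

We also need an analogue of \eqref{eq.tail} for $Z'.$ Condition on $\mG$ and split $\sum_jZ_j'^2$ at the first index where the partial sum exceeds $K.$ That partial sum is at most $K+1,$ and the later terms are conditionally independent of the earlier ones. Using $e^x\leq1+2x$ on $[0,1],$ we find that on $A,$
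\begin{align*}
\E\big[e^{|Z'|^2/K};|Z'|^2>K\,\big|\,\mG\big]\leq e^{(K+1)/K}e^{2V/K}\P(|Z'|^2>K|\mG)\leq e^6\P(|Z'|^2>K|\mG).
\end{align*}
Taking expectations gives
\begin{align}
\E\big[e^{|Z'|^2/K};A\cap\{|Z'|^2>K\}\big]\leq2e^6\varepsilon.
\label{eq.tail2}
\end{align}

{\it (III):} Let $t=c_0/\sqrt{2K}$ and $U(z)=T(tz).$ By Lemma \ref{lem.T}, $|U(z)|\leq Ce^{|z|^2/K},$ so $U_0(z):=U(z)\mathbf1(|z|^2\leq K)$ is bounded by a universal constant. Using in turn \eqref{eq.tail2} with $\P(A^c)\leq5\varepsilon,$ the total variation bound, and \eqref{eq.tail},
\begin{align*}
\E[U(Z');A]=\E U_0(Z')+O(\varepsilon)=\E U_0(Z)+O(\varepsilon)=\E U(Z)+O(\varepsilon)=O(\varepsilon).
\end{align*}
On $A,$ both $t\mu$ and $tr$ lie in the ball of radius $c_0.$ By \eqref{eq.mur}, \eqref{eq.mono}, \eqref{eq.tail} and \eqref{eq.slope},
\begin{align*}
\E[U(Z');A]=\E[U(\mu);A]\leq\E[U(r);A]=U(\E r)+O(\varepsilon)\leq-ct\gamma+O(\varepsilon).
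\end{align*}
The last two displays yield $\gamma\lesssim\varepsilon/t\lesssim\varepsilon\sqrt{\ell(\varepsilon)}.$ \qed

\section{Poisson intensity estimation and Gaussian white noise for small densities}
\label{sec.small}

We now prove Theorem \ref{thm.small}. Throughout, $N$ is large and $L=\log N.$ If $1/h$ is an integer, we divide $[0,1]^d$ into cubes of side $h,$ called cells. Let $\Pi_l$ be the $L^2$-projection onto the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the refined grid of side $2^{-l}h.$

\subsection{From white noise to a Poisson process}

Take $1/h=\lceil N^{1/(\beta+d)}\rceil.$ Projecting the observation in $\mE_N^G$ gives $\Pi_0\sqrt f+\xi,$ where $\xi$ is a centered Gaussian function with $\E\|\xi\|_2^2\lesssim h^{-d}/N\lesssim h^\beta.$ We output a Poisson process with intensity $n(\Pi_0\sqrt f+\xi)^2.$

By Lemma \ref{lem.mix}$(i),$ removing $\xi$ changes the law of the output by $O(nh^\beta)$ in total variation. The total variation distance between two Poisson processes is at most the $L^1$-distance between their intensities. By Lemma \ref{lem.flat}, $n\|(\Pi_0\sqrt f)^2-f\|_1\lesssim nh^\beta.$ This proves the upper bound in \eqref{eq.GP}.

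\subsection{From a Poisson process to white noise}

Take $1/h=\lceil(N/L)^{1/(\beta+d)}\rceil.$ The rate in \eqref{eq.PG} is of order $1\wedge nh^\beta/L^2,$ so we may assume that $nh^\beta\leq L^2.$ The following result is proved in Appendix \ref{sec.est}.

\begin{prop}
\label{prop.est}
In $\mE_N^P$ there is an estimator $\widehat s$ such that $\widehat s(x)$ depends only on the points in the cell containing $x$ and, uniformly in $x$ and $f\in\mH^\beta(R),$
\begin{align*}
\big|\E\widehat s(x)-\sqrt{f(x)}\big|\lesssim h^{\beta/2}/L,\qquad\E\big|\widehat s(x)-\sqrt{f(x)}\big|^4\lesssim h^{2\beta-d/2}.
\end{align*}
\end{prop}

We output $2\widehat s(x)dx+n^{-1/2}dW(x)$ with an independent Brownian sheet $W.$ The restrictions of the output to the cells are independent. On each cell, apply Lemma \ref{lem.mix}$(ii)$ to the restriction of $2\sqrt n(\widehat s-\sqrt f).$ Summing over the $h^{-d}$ cells bounds the squared Hellinger error by a multiple of
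\begin{align*}
\frac{nh^\beta}{L^2}+h^{-d}(nh^d)^2h^{2\beta-d/2}=\frac{nh^\beta}{L^2}+(nh^\beta)^2h^{d/2}\lesssim\frac{nh^\beta}{L^2}.
\end{align*}
This proves the upper bound in \eqref{eq.PG}.

\subsection{Lower bounds}

Fix a density $f_0$ that vanishes on $\{x_1\leq1/3\}$ and is a positive constant on $\{x_1\geq2/3\}.$ Fix also a density $\psi$ with compact support in $(0,1)^d.$ We take both to be $k$-th powers of smooth nonnegative functions, for an integer $k\geq\beta.$ They then satisfy the derivative bounds in the definition of $\mH^\beta(R)$ for large $R.$ A bump is a translate of $h^\beta\psi(\cdot/h).$ The derivative bounds are preserved by this scaling and by multiplication with numbers in $[0,1].$

Below, $\psi_j,\psi_j',$ $j=1,\ldots,m,$ are bumps on pairwise disjoint cubes of side $h,$ and $m\asymp h^{-d}.$ The densities $f_\theta$ that we construct therefore belong to $\mH^\beta(R_0)$ for some $R_0=R_0(\beta,d).$ Observations on disjoint sets are independent. Up to a component that does not depend on $\theta,$ both experiments are thus products, whose $j$-th factors consist of the observations on the cubes of $\psi_j$ and $\psi_j'.$

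{\it Lower bound in \eqref{eq.GP}:} Let $Nh^{\beta+d}=1.$ Place the $\psi_j$ in $\{x_1\leq1/3\}$ and the $\psi_j'$ in $\{x_1\geq2/3\},$ and set
\begin{align*}
f_\theta=f_0+\sum_j\theta_j^2(\psi_j-\psi_j'),\qquad\theta_j\in\{0,\tfrac12,1\}.
\end{align*}
The deficiency is nondecreasing in $n,$ so we may replace $n$ by $n\wedge N.$ Then $\kappa:=n/N\in[1/N,1].$

The $j$-th factor of $\mE_N^G$ is a standard Gaussian shift with mean $y_t=2\sqrt N(t\sqrt{\psi_j},(f_0-t^2\psi_j')^{1/2})$ on the two cubes, where $t=\theta_j.$ The first component is linear in $t.$ Hence
\begin{align*}
\|y_t-y_0\|_2\lesssim1,\qquad\|y_{1/2}-\tfrac12(y_0+y_1)\|_2^2\lesssim Nh^{2\beta+d}=h^\beta.
\end{align*}
Let $p_t$ be the corresponding likelihood. Under $t=1/2,$ the variable $\log(p_{1/2}/\sqrt{p_0p_1})$ is normal with mean $O(1)$ and variance $O(h^\beta).$ It exceeds a suitable constant with probability at most $\exp(-ch^{-\beta}).$

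Given a kernel for this factor, let $u_t$ be the probability that its output has a point in the cube of $\psi_j.$ By the Cauchy--Schwarz inequality,
\begin{align}
u_{1/2}\leq C\sqrt{u_0u_1}+\exp(-ch^{-\beta}).
\label{eq.logconv}
\end{align}
In $\mE_n^P$ the same event has probability $1-e^{-\kappa t^2}.$ Suppose that the Hellinger error of the kernel is at most $a\sqrt\kappa$ for all three values of $t.$ Then $|\sqrt{u_t}-(1-e^{-\kappa t^2})^{1/2}|\leq a\sqrt{2\kappa}.$ For small $a,$ this gives $u_0\leq2a^2\kappa,$ $u_1\leq2\kappa$ and $u_{1/2}\geq\kappa/8.$ Since $\kappa\geq1/N,$ this contradicts \eqref{eq.logconv} if $a$ is a small constant and $N$ is large.

Thus $\eta_j^2\gtrsim\kappa.$ Theorem \ref{thm.add}$(i)$ gives $\delta(\mE_N^G,\mE_n^P)\geq1-e^{-cm\kappa}.$ In terms of the original $n,$ we have $m\kappa\asymp nh^\beta\wedge h^{-d}.$ This proves the lower bound and the convergence to one.

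{\it Lower bound in \eqref{eq.PG}:} Let $Nh^{\beta+d}=L.$ Place all bumps in $\{x_1\leq1/3\},$ and set
\begin{align*}
f_\theta=(1-mh^{\beta+d})f_0+\sum_j\big(\theta_j\psi_j+(1-\theta_j)\psi_j'\big),\qquad\theta_j\in[0,1].
\end{align*}
Replace $n$ by $n\wedge(N/L^3),$ so that $\kappa:=nh^{\beta+d}\in[1/N,L^{-2}].$ The $j$-th factor of $\mE_N^P$ is equivalent to a $\Poi(L)$ number of Bernoulli trials with success probability $t=\theta_j.$ The $j$-th factor of $\mE_n^G$ contains an observation from $\mathcal N(2\sqrt{\kappa t},1).$

Let $q=\lceil e^2L\rceil.$ By Bernstein's theorem \cite{bernstein}, the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $2q$ has error at least $c/q.$ The same then holds for $\sqrt t$ on $[0,1]$ and degree $q.$ By duality, there are priors $\lambda_0,\lambda_1$ on $[0,1]$ whose first $q$ moments agree and for which $\int\sqrt t\,d(\lambda_1-\lambda_0)\gtrsim1/L.$

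The two mixtures in the Poisson factor agree on the event that there are at most $q$ trials. Their total variation distance is therefore at most $(eL/q)^q\leq N^{-7}.$ The Gaussian observation is positive with probability $\tfrac12+\sqrt{2\kappa t/\pi}+O(\kappa^{3/2}).$ The two Gaussian mixtures thus have distance at least $c\sqrt\kappa/L-C\kappa^{3/2}\gtrsim\sqrt\kappa/L.$ A kernel cannot increase total variation distances, so the triangle inequality gives $\delta_j\gtrsim\sqrt\kappa/L.$

In terms of the original $n,$ we obtain $\sum_j\delta_j^2\gtrsim(nh^\beta/L^2)\wedge(h^{-d}/L^4).$ Theorem \ref{thm.add}$(ii)$ gives the lower bound. Convergence to one follows from Theorem \ref{thm.add}$(i)$ and $\eta_j^2\geq\delta_j^2/2.$ \qed

\appendix

\section*{Appendix}

\section{Proof of Proposition \ref{prop.est}}
\label{sec.est}

Fix $x$ and write $b=f(x).$ Recall that $Nh^{\beta+d}\asymp L.$ Let $a\in(0,1]$ be a constant that is chosen at the end. Constants in exponents do not depend on $a,$ while those hidden in $\lesssim$ may.

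{\it (I) An entire approximation of the square root.} Let $\omega=aLh^{-\beta/2}$ and
\begin{align*}
\Psi(u)=\frac2\pi\int_0^\omega\frac{1-\cos(tu)}{t^2}\,dt.
\end{align*}
This function is even and entire, so $\varphi(w)=\Psi(\sqrt w)=\sum_k\varphi_kw^k$ is entire, with $|\varphi_k|\leq\omega^{2k-1}/(2k)!.$ For real $u,$ the same integral over $(0,\infty)$ equals $|u|.$ Hence
\begin{align}
|\varphi(b)-\sqrt b|\leq\frac4{\pi\omega}\lesssim\frac{h^{\beta/2}}L.
\label{eq.approx}
\end{align}
We have $\Psi'(u)=\frac2\pi\int_0^{\omega u}t^{-1}\sin t\,dt.$ This is bounded for real $u,$ and $|t^{-1}\sin t|\leq e^{|\operatorname{Im}t|}.$ It follows that $|\Psi'(u)|\leq Ce^{\omega|\operatorname{Im}u|}.$ For complex $w,$ choose the root $\sqrt{b+w}$ with nonnegative real part and let $u=\sqrt{b+w}-\sqrt b.$ Since $|\sqrt{b+w}+\sqrt b|\geq|u|\vee\sqrt b,$
\begin{align}
|\varphi(b+w)-\varphi(b)|\leq C|u|e^{\omega|u|},\qquad|u|\leq\sqrt{|w|}\wedge\frac{|w|}{\sqrt b}.
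\label{eq.growth}
\end{align}

{\it (II) Unbiased estimation.} Let $(X_i)$ be the points of the Poisson process and let $K$ be a bounded complex function. Put $U_0=1$ and $U_k=N^{-k}\sum K(X_{i_1})\cdots K(X_{i_k}),$ where the sum runs over ordered tuples of distinct indices. Set $U(K)=\sum_k\varphi_kU_k,$ which is almost surely a finite sum.

Write $\mu=\int Kf$ and $\sigma^2=N^{-1}\int|K|^2f,$ and let $\zeta$ be standard complex normal. Then $\sum_kU_ks^k/k!=\prod_i(1+sK(X_i)/N),$ and the generating functional of the Poisson process gives
\begin{align*}
\E\prod_i\Big(1+\frac{sK(X_i)}N\Big)\Big(1+\frac{t\overline{K(X_i)}}N\Big)=e^{s\mu+t\bar\mu+st\sigma^2}=\E e^{s(\mu+\sigma\zeta)+t\overline{(\mu+\sigma\zeta)}}.
\end{align*}
Comparing coefficients shows that $U_k\mapsto(\mu+\sigma\zeta)^k$ preserves inner products in $L^2.$ The series for $\varphi(\mu+\sigma\zeta)$ converges in $L^2$ by the bound on $\varphi_k.$ Therefore
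\begin{align}
\E U(K)=\varphi(\mu),\qquad\E|U(K)-\varphi(b)|^2=\E|\varphi(\mu+\sigma\zeta)-\varphi(b)|^2.
\label{eq.iso}
\end{align}

{\it (III) Removing the smoothing bias.} A single kernel of bandwidth $h$ leaves a bias of order $h^{\beta/2},$ which is too large. We reduce it by analytic continuation across resolution levels. Let $\Pi_l(x,\cdot)$ be the projection kernel, let $\rho=2^{-d-1},$ and define
\begin{align*}
K_z=(1-z)\sum_{l\geq0}z^l\Pi_l(x,\cdot),\qquad F(z)=b+(1-z)\sum_{l\geq0}z^l\big(\Pi_lf(x)-b\big).
\end{align*}
By Lemma \ref{lem.flat}, $F$ is analytic for $|z|<2^\beta,$ with $F(1)=b$ and $|F(z)-b|\leq Ch^\beta$ for $|z|\leq2^{\beta/2}.$ For $|z|=\rho,$ the function $K_z$ is supported in the cell of $x,$ is bounded by $Ch^{-d},$ and satisfies $\int K_zf=F(z).$

Expand $\varphi(F(z))-\varphi(b)=\sum_kd_kz^k.$ The $d_k$ are real and sum to zero. By \eqref{eq.growth} and Cauchy's estimate, $|d_k|\lesssim h^{\beta/2}N^{Ca}2^{-k\beta/2}.$ For $J=\lceil C'aL\rceil$ with a large constant $C'$ independent of $a,$ we thus have $|\sum_{k\leq J}d_k|\lesssim h^{\beta/2}N^{-a}.$ Define
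\begin{align*}
\widehat U=\operatorname{Re}\frac1{2\pi i}\oint_{|z|=\rho}U(K_z)\sum_{k=0}^Jz^{-k-1}\,dz.
\end{align*}
By \eqref{eq.iso}, $\E\widehat U=\varphi(b)+\sum_{k\leq J}d_k.$ Together with \eqref{eq.approx}, this gives $|\E\widehat U-\sqrt b|\lesssim h^{\beta/2}/L.$

For $K=K_z$ and $|z|=\rho,$ Lemma \ref{lem.flat} yields $\sigma^2\leq C(b+h^\beta)h^\beta/L.$ Apply \eqref{eq.growth} with $w=F(z)-b+\sigma\zeta,$ using the first bound on $|u|$ if $b\leq h^\beta$ and the second otherwise. In both cases, $|u|\leq Ch^{\beta/2}(1+|\zeta|/\sqrt L).$ By \eqref{eq.iso},
\begin{align*}
\E|U(K_z)-\varphi(b)|^2\lesssim h^\beta\,\E\big[(1+|\zeta|)^2e^{CaL+Ca\sqrt L|\zeta|}\big]\lesssim h^\beta N^{Ca}.
\end{align*}
The contour integral reproduces constants, and its weights are $O(\rho^{-J})=O(N^{Ca}).$ Hence $\E(\widehat U-\sqrt b)^2\lesssim h^\beta N^{C_1a}$ for a constant $C_1$ independent of $a.$

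{\it (IV) Truncation.} Let $\widetilde f=N^{-1}\sum_i\Pi_0(x,X_i)$ and $\widetilde s=(\widetilde f\vee0)^{1/2}.$ The bias of $\widetilde f$ is $O(h^\beta).$ For $k=2,4,$ its $k$-th cumulant is $N^{1-k}\int\Pi_0(x,\cdot)^kf\lesssim(b+h^\beta)h^{(k-1)\beta}.$ Thus $\E(\widetilde f-b)^4\lesssim h^{2\beta}(b+h^\beta)^2.$ Since $|\widetilde s-\sqrt b|\leq|\widetilde f-b|^{1/2}\wedge(|\widetilde f-b|/\sqrt b),$ we get $\E(\widetilde s-\sqrt b)^4\lesssim h^{2\beta}.$

Let $\widehat s(x)$ be the point of $[\widetilde s-B,\widetilde s+B]$ nearest to $\widehat U,$ where $B=h^{\beta/2}N^{(C_1+1)a}.$ Then
\begin{align*}
\E|\widehat s(x)-\widehat U|\leq\frac{\E(\widehat U-\widetilde s)^2}B\lesssim h^{\beta/2}N^{-a},\qquad\E(\widehat s(x)-\sqrt b)^4\lesssim h^{2\beta}N^{4(C_1+1)a}.
\end{align*}
Both assertions follow with $a=d/(16(C_1+1)(\beta+d)).$ \qed

\section{Technical results}

\begin{lem}
\label{lem.flat}
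The kernel $\Pi_l(x,\cdot)$ is supported in the cube of side $2^{-l}h$ containing $x$ and is bounded by $C(2^l/h)^d.$ For $f\in\mH^\beta(R),$
\begin{align*}
f(y)\lesssim f(x)+|x-y|^\beta,\qquad\|\Pi_lf-f\|_\infty\lesssim(2^{-l}h)^\beta,\qquad\|(\Pi_0\sqrt f)^2-f\|_\infty\lesssim h^\beta.
\end{align*}
\end{lem}

\begin{proof}
The kernel bound follows by scaling, and it shows that the projections are uniformly bounded in sup-norm on each cube. Taylor's formula gives the second inequality. It also gives the first, since $f(x)^{1-k/\beta}|x-y|^k\leq f(x)+|x-y|^\beta$ for $0\leq k\leq\beta.$

For the third, let $b$ be the supremum of $f$ on a cell. The claim is immediate if $b\leq Ch^\beta.$ Otherwise, for $C$ large, the first inequality shows that $f\gtrsim b$ on the cell. Fix a point $x_0$ of the cell. The function $F(u)=f(x_0+b^{1/\beta}u)/b$ is defined on a cube of side $hb^{-1/\beta}\leq1.$ It is bounded away from zero there and has bounded $\mC^\beta$-norm, by the definition of $\mH^\beta(R).$ Hence $\sqrt F$ has bounded $\mC^\beta$-norm and is within $O(h^\beta/b)$ of its Taylor polynomial. This gives $|\Pi_0\sqrt f-\sqrt f|\lesssim h^\beta/\sqrt b$ on the cell. Multiplying by $|\Pi_0\sqrt f+\sqrt f|\lesssim\sqrt b$ finishes the proof.
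\end{proof}

\begin{lem}
\label{lem.mix}
Let $\xi$ be a random element of $L^2([0,1]^d).$
\begin{itemize}
\item[(i)] For real $s\in L^2,$ let $\Lambda_s$ be the law of a Poisson process with intensity $s^2.$ If $\xi$ is symmetrically distributed, then $\|\E\Lambda_{s+\xi}-\Lambda_s\|_{\TV}\leq\tfrac32\E\|\xi\|_2^2.$
\item[(ii)] Let $\mathcal N_s$ be the law of $s(x)dx+dW(x).$ If $\E\|\xi\|_2^4<\infty,$ then $H^2(\E\mathcal N_\xi,\mathcal N_0)\lesssim\|\E\xi\|_2^2+\E\|\xi\|_2^4.$
\end{itemize}
\end{lem}

\begin{proof}
{\it (i):} With respect to the unit rate process, $\Lambda_s$ has density $p_s^2,$ where $p_s=e^{(1-\|s\|_2^2)/2}\prod_is(X_i).$ The generating functional gives $\langle p_s,p_t\rangle=e^{-\|s-t\|_2^2/2}.$ For fixed $\xi$ and $y=\|\xi\|_2^2,$ the differences $D_\pm=p_{s\pm\xi}-p_s$ therefore satisfy
\begin{align*}
\|D_\pm\|^2\leq y,\qquad\|\tfrac12(D_++D_-)\|^2=\tfrac32+\tfrac12e^{-2y}-2e^{-y/2}\leq y^2.
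\end{align*}
Thus $\tfrac12(p_{s+\xi}^2+p_{s-\xi}^2)-p_s^2=p_s(D_++D_-)+\tfrac12(D_+^2+D_-^2)$ has $L^1$-norm at most $3y.$ Now average over $\xi.$

{\it (ii):} Replacing $\xi$ by $\xi_0=\xi\mathbf1(\|\xi\|_2\leq1)$ changes the mixture by at most $\E\|\xi\|_2^4$ in total variation, and hence also in $H^2.$ For an independent copy $\xi_0',$
\begin{align*}
\chi^2(\E\mathcal N_{\xi_0},\mathcal N_0)=\E e^{\langle\xi_0,\xi_0'\rangle}-1\leq\|\E\xi_0\|_2^2+(\E\|\xi\|_2^2)^2.
\end{align*}
Since $\|\E\xi_0-\E\xi\|_2\leq\E\|\xi\|_2^2$ and $H^2\leq\chi^2,$ the triangle inequality for $H$ gives the result.
\end{proof}

\section{A minimax representation of deficiencies}

The following is a variant of Le Cam's randomization criterion \cite{torgersen}. For a continuous function $u$ on an interval $J,$ let $D(P,Q)=\sup_g(Q\,u(g)-Pg),$ where $g$ ranges over the measurable functions with values in a compact subinterval of $J.$ We use three cases:
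\begin{itemize}
\item $J=[0,1]$ and $u(x)=x$ give the total variation distance;
\item $J=[-1,1]$ and $u(x)=x-tx^2$ give $D_t$;
\item $J=(0,\infty)$ and $u(x)=1-1/(4x)$ give $H^2,$ since $\inf_{x>0}(px+q/(4x))=\sqrt{pq}.$
\end{itemize}

\begin{lem}
\label{lem.minimax}
For any nonempty $\Theta'\subset\prod_j\Theta_j,$
\begin{align*}
\inf_{M_1,\ldots,M_m}\sup_{\theta\in\Theta'}\sum_jD(M_jP_{j,\theta_j},Q_{j,\theta_j})=\sup\sum_j\Big(\sum_i\pi_iQ_{j,\theta_j^i}u(g_{j,i})-\val(G_j)\Big).
\end{align*}
The supremum on the right is over all games $G_j=(\pi_i,\theta_j^i,g_{j,i})_i$ with common weights $\pi_i,$ with $(\theta_1^i,\ldots,\theta_m^i)\in\Theta'$ for every $i,$ and with payoffs in compact subintervals of $J.$
\end{lem}

\begin{proof}
The inequality $\geq$ is immediate. For the converse, the Borel isomorphism theorem lets us assume that the sample space $\mathcal Y_j$ of $\mF_j$ is compact and metric. By approximation in $L^1(P+Q),$ the supremum defining $D$ may then be restricted to continuous $g.$

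Let $\nu_j$ be a probability measure dominating $\mE_j.$ Modulo $\nu_j$-null sets, the Markov kernels for the $j$-th factor form a convex and weak$^*$ compact subset of the dual of $L^1(\nu_j;C(\mathcal Y_j)).$ For $\theta\in\Theta'$ and continuous $g_1,\ldots,g_m,$ the map
\begin{align*}
(M_1,\ldots,M_m)\mapsto\sum_j\big(Q_{j,\theta_j}u(g_j)-(M_jP_{j,\theta_j})g_j\big)
\end{align*}
is affine and continuous. By the minimax theorem \cite{fan}, the infimum over a compact convex set of a supremum of such maps equals the supremum, over their finite convex combinations, of the infimum. A finite convex combination is a family of games as in the statement, and its infimum is the sum on the right-hand side.
\end{proof}

\end{document}
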